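# How Much Community Structure Does Weisfeiler–Leman Determine?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-level out-of-distribution (OOD) detectors such as SGOOD supplement message passing with modularity communities. We ask what these communities reveal beyond the entire Weisfeiler–Leman (WL) hierarchy. For every $n$-vertex graph without isolated vertices, we show that WL of dimension $O(\delta^{-1}\log n)$ determines the random-walk operator up to eigenvectors supported on a $\delta$ fraction of the volume. It therefore determines small-set expansion up to a square root, with a constant-factor loss in set size. At dimension $\omega(\log n)$, when no vertex meets more than a vanishing fraction of the edges, it determines maximum modularity within a factor $1+8\pi/9$ and an additive $o(1)$. Conversely, using the recently proved Gaussian propeller theorem, we construct sparse graphs that are WL-equivalent at linear dimension and whose modularities differ by a factor arbitrarily close to $8\pi/9$. For graphs with almost positive semidefinite adjacency matrices, this factor is optimal up to additive errors.

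## 1 Introduction

An OOD detector can only separate graphs that its representation distinguishes. Message-passing networks are bounded by 1-WL, and standard higher-order networks are bounded by further levels of the hierarchy [2, 3]. Ding et al. [1] propose a different source of information. Their method, SGOOD, partitions a graph into modularity communities and encodes the resulting super graph. They argue, using 2-regular graphs, that this exceeds 1&2-WL.

That comparison does not measure how much community structure is new information. At the first level, essentially all of it is. A union of $d$-regular cliques and a good $d$-regular expander of the same order are 1-WL-equivalent, with modularities near $1$ and near $0$ for large $d$. For higher levels, known results suggest a similarly negative answer. Approximating modularity within any constant factor is NP-hard [4], detecting small communities is conjecturally hard [5], and several optimal hardness results have unconditional WL counterparts at linear dimension [6].

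Community structure turns out to behave differently. Whatever logarithmic dimension fails to determine is carried by eigenvectors of small support. Their absolute values supply communities in every equivalent graph. WL can thus miss a good partition, but only when it guarantees a comparable one. Our contributions are:

- **Localization.** Graphs equivalent at dimension $O(\delta^{-1}\log n)$ agree exactly outside the span of their $\delta$-localized eigenvectors (Theorem 3.1). If small sets expand almost perfectly, all their weighted super graphs nearly agree (Corollary 3.2).
- **Small-set expansion.** At the same dimension, a set of volume fraction at most $\delta$ and expansion $\varepsilon$ in one graph forces a set of volume fraction at most $8\delta$ and expansion at most $\sqrt{8\varepsilon}$ in the other (Theorem 3.3).
- **Modularity.** For graphs with $m$ edges and maximum degree $\Delta$, dimension $k\ge3$ determines modularity within a factor $1+8\pi/9<3.8$ and an additive $O(k^{-1}\log n+\Delta/m)$ (Theorem 3.4).
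- **A barrier at linear dimension.** The factor cannot be lowered below $8\pi/9>2.79$. This matches the upper bound for almost positive graphs, defined below (Theorem 4.1).

These results concern the information in WL colorings. They use no complexity assumption and do not give efficient community detection algorithms.

## 2 Preliminaries

Graphs are finite and simple, without isolated vertices. We write $\mu(v)=\deg(v)/2m$. The random-walk operator $A$ is self-adjoint on $L^2(\mu)$, and inner products of functions on vertices refer to this space. A function is *$\delta$-localized* if its support has $\mu$-measure at most $\delta$. Throughout, $\kappa=8\pi/9$.

**Substructures and Super Graphs.** Put $e(S,T)=\langle 1_S,A1_T\rangle$. The expansion of a nonempty set is $\Phi(S)=1-e(S,S)/\mu(S)$. A partition $\mathcal P=\{S_i\}$ has a weighted super graph with weights $e(S_i,S_j)$, and modularity
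$$Q(\mathcal P)=\sum_i\bigl(e(S_i,S_i)-\mu(S_i)^2\bigr).$$
Let $q(G)=\max_{\mathcal P}Q(\mathcal P)$. Requiring connected parts, as SGOOD does, leaves this maximum unchanged.

A graph is *$\nu$-almost positive* if its adjacency matrix becomes positive semidefinite (PSD) after adding an entrywise nonnegative symmetric matrix of total weight at most $2m\nu$. This holds, for example, if all eigenvalues of $A$ are at least $-\nu$.

We use the standard level-set form of Cheeger's inequality. For nonzero $f\ge0$ with $\lambda=\langle f,Af\rangle/\|f\|^2$, some nonempty $S\subseteq\operatorname{supp}f$ satisfies
$$\Phi(S)\le\sqrt{1-\lambda^2}\le\sqrt{2(1-\lambda)}.\tag{1}$$

**The WL Hierarchy.** Write $G\equiv_kH$ if Duplicator wins the bijective $k$-pebble game. In each round Spoiler lifts a pebble pair, Duplicator chooses a bijection, and Spoiler places the pair on a vertex and its image. The pebbled pairs must always form a partial isomorphism. This is $k$-WL equivalence in the convention where 2-WL is color refinement [7, 8].

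To *mark* a vertex is to give it a unique label. We need two standard facts.

**(W1)** If $G\equiv_kH$ and $t\le k-3$, there is a bijection between their vertex $t$-tuples that preserves the degree of each entry and makes the correspondingly marked graphs $\equiv_3$-equivalent. It is obtained by playing $t$ pebbles and leaving them in place.

**(W2)** On a marked graph, 3-WL gives each ordered pair a color $c(u,v)$. The indicator matrices of the colors span the *coherent algebra* [9]. It is closed under products and transposition, and contains the identity, all-ones and adjacency matrices. For $\equiv_3$-equivalent graphs, matching the colors gives an algebra isomorphism that preserves these matrices, transposition and trace.

The diagonal colors partition the vertices into *cells*. Marked vertices are singleton cells. Vertices in one cell have equally many neighbors in each cell, and these counts agree in equivalent graphs. Thus the cell-averaging operator $P$, which lies in the algebra, commutes with $A$.

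**Gaussian Rounding.** Given unit vectors $z_v$, draw independent standard Gaussian vectors $g_1,g_2,g_3$ and give $v$ the label $j$ maximizing $\langle g_j,z_v\rangle$. By the Hermite expansion, two vectors with inner product $t$ receive the same label with probability
$$\frac13+\sum_{r\ge1}\gamma_rt^r,\qquad \gamma_r\ge0,\quad\gamma_1=\frac1\kappa,\quad\sum_{r\ge1}\gamma_r=\frac23.\tag{2}$$
This is the three-sector rounding of Khot and Naor [10]. Their propeller conjecture was proved in the preprints [11, 12]. It states that every finite measurable partition $\{B_i\}$ of a Euclidean space satisfies
$$\sum_i\bigl|\mathbb E[Z1_{B_i}(Z)]\bigr|^2\le\frac1\kappa,\tag{3}$$
where $Z$ is standard Gaussian. Only Section 4 uses (3).

## 3 The Localization Method

**Solution Overview.** We mark a few vertices and split each function into its cell averages and a remainder. Cell averages transfer exactly between equivalent graphs. The remainder must be built from localized functions, since otherwise a random mark would have refined the cells. Taking absolute values turns those functions into communities.

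### 3.1 Substructures Hidden from WL

**Theorem 3.1.** *Let $0<\delta\le1$, $k\ge4+3\delta^{-1}\ln n$, and $G\equiv_kH$. The vertex sets can be identified, preserving degrees, and partitioned into cells so that the following hold for the space $U$ of cell-constant functions.*

1. *Both $A_G$ and $A_H$ preserve $U$, and they agree on it.*
2. *Their restrictions to $U^\perp$ have the same spectrum.*
3. *For each operator, $U^\perp$ is spanned by its $\delta$-localized eigenvectors.*

*Proof.* For distinct vertices $v,v'$ of either graph, let
$$D(v,v')=\bigcup_{j\ge0}\operatorname{supp}A^j(1_v-1_{v'}).$$
Choose $t=\lceil3\delta^{-1}\ln n\rceil$ independent marks from $\mu$. The probability that they miss some $D(v,v')$ of measure greater than $\delta$ is at most $\binom n2e^{-\delta t}<1/2$. The bijection in (W1) preserves this distribution. Hence some pair of corresponding tuples hits all such sets in both graphs.

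Mark these tuples and identify the vertex sets by any cell-preserving bijection. Part 1 follows from (W2). So does part 2, because the traces of $A^j(I-P)$ agree for all $j\ge0$.

If $v,v'$ share a cell, then $PA^j(1_v-1_{v'})=0$. This forces $A^j(1_v-1_{v'})$ to vanish on singleton cells, including all marks. Thus $\mu(D(v,v'))\le\delta$. Spectral projections are polynomials in $A$, so each spectral component of $1_v-1_{v'}$ lies in $U^\perp$ and is supported on $D(v,v')$. These differences span $U^\perp$, proving part 3. ∎

**Corollary 3.2.** *In Theorem 3.1, suppose that every nonempty set of measure at most $\delta$ in $G$ has expansion at least $1-\eta$, where $0\le\eta\le1$. Then for all $S,T$,*
$$|e_G(S,T)-e_H(S,T)|\le2\sqrt{2\eta\,\mu(S)\mu(T)},$$
*and the modularities of any partition in the two graphs differ by at most $2\sqrt{2\eta}$.*

*Proof.* If $f$ is a $\delta$-localized eigenvector of $A_G$ with eigenvalue $\lambda$, then $|f|$ has Rayleigh quotient at least $|\lambda|$. By (1), $\lambda^2\le2\eta$. Theorem 3.1 gives $\|A_G-A_H\|\le2\sqrt{2\eta}$. Apply this to indicator functions. ∎

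### 3.2 Small-Set Expansion

**Theorem 3.3.** *Under the hypotheses of Theorem 3.1, suppose $G$ has a nonempty set $S$ with $\mu(S)\le\delta$ and $\Phi(S)\le\varepsilon$. Then $H$ has a nonempty set $T$ with $\mu(T)\le8\delta$ and $\Phi(T)\le\sqrt{8\varepsilon}$.*

*Proof.* Write $1_S=p+w$, with $p=P1_S$, and let $\mathcal E(f)=\langle f,(I-A)f\rangle$. Then
$$\|p\|^2+\|w\|^2=\mu(S),\qquad \mathcal E_G(p)+\mathcal E_G(w)\le\varepsilon\mu(S).$$
We consider two cases.

*Case 1: $\|w\|^2\ge\mu(S)/2$.* The operator $A_G$ has an eigenvalue at least $1-2\varepsilon$ on $U^\perp$. By Theorem 3.1, $A_H$ has a $\delta$-localized eigenvector with that eigenvalue. Apply (1) to its absolute value.

*Case 2: $\|p\|^2>\mu(S)/2$.* Let $f=\max(p-1/8,0)$. Since $p\ge0$ and $\mathbb E_\mu p=\mu(S)$, the support of $f$ has measure at most $8\delta$. Also $f^2\ge p^2-p/4$, so $\|f\|^2\ge\mu(S)/4$. Truncation does not increase $\mathcal E$, which gives
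$$\mathcal E_H(f)\le\mathcal E_H(p)=\mathcal E_G(p)\le4\varepsilon\|f\|^2.$$
Apply (1) to $f$. ∎

The Small-Set Expansion Hypothesis [5] concerns the gap between nearly zero and nearly perfect expansion. Consider the version in which no-instances expand on all sets of measure at most $8\delta$. For fixed $\delta$, Theorem 3.3 shows that logarithmic dimension separates every yes-instance from every no-instance.

### 3.3 Theoretical Analysis of Modularity

**Theorem 3.4.** *Let $k\ge3$ and $G\equiv_kH$.*

*(a) We have*
$$q(G)\le(1+\kappa)\,q(H)+\frac{4\ln n}{k-2}+\frac{2\Delta}{m}.$$

*(b) If $H$ is $\nu$-almost positive, then $q(G)\le\kappa\,q(H)+6\nu$.*

Lemma 3.5 chooses the marks, Lemma 3.6 transfers Gram matrices, and Lemma 3.7 makes the transferred vectors nonnegative. We then combine them.

For a marked graph, draw $v\sim\mu$ and draw $v'$ uniformly from its cell. Define
$$\eta_u=\Pr[c(u,v)\ne c(u,v')],\qquad\eta=\mathbb E_{u\sim\mu}\eta_u.$$

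**Lemma 3.5.** *Some choice of at most $k-3$ marks in $H$ gives $\eta\le(\ln n)/(k-2)$.*

*Proof.* The potential $\mathbb E_{v\sim\mu}\ln|\operatorname{cell}(v)|$ lies in $[0,\ln n]$. Marking $u$ separates $v$ from every $v'$ with $c(u,v')\ne c(u,v)$. Since $\ln(1-x)\le-x$, it lowers the potential by at least $\eta_u$. Some mark therefore lowers it by at least $\eta$. If the lemma failed, $k-2$ successive marks would lower it by more than $\ln n$. ∎

**Lemma 3.6.** *Suppose two marked graphs are $\equiv_3$-equivalent. Average the entries of a PSD matrix $X$ over each pair color of the first graph, and copy the averages to the second. The resulting matrix $X'$ is PSD. For corresponding matrices $M,M'$ in the coherent algebras, $\operatorname{tr}(M'X')=\operatorname{tr}(MX)$.*

*Proof.* Averaging is orthogonal projection onto the algebra for the Frobenius inner product. With (W2), this proves the trace identity.

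Let $\bar X$ be the average, and let $E$ be the projection onto its negative eigenspaces. Since $E$ is a polynomial in $\bar X$, we have $\operatorname{tr}(E\bar X)=\operatorname{tr}(EX)\ge0$. Hence $E=0$. The symmetric square root of $\bar X$ lies in the algebra, and its image is a symmetric square root of $X'$. ∎

**Lemma 3.7.** *Let $K$ be a PSD matrix in the coherent algebra of a marked graph, with $KP=0$ and diagonal entries at most $1$. There are entrywise nonnegative vectors $y_v$ such that*
$$|y_v|\le1,\qquad\langle y_v,y_w\rangle\ge K(v,w),\qquad|\mathbb E_\mu y_v|^2\le2\eta.$$

*Proof.* Let $R$ be the PSD square root of the matrix with entries $\sqrt{\mu(v)\mu(w)}K(v,w)$. Since $\mu$ is constant on cells, $R$ lies in the algebra and $RP=0$. Put
$$f_u(v)=R(u,v)/\sqrt{\mu(v)},\qquad y_v=(|f_u(v)|)_{u\in V}.$$
The identity $\sum_uf_u(v)f_u(w)=K(v,w)$ proves the first two bounds.

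The value $f_u(v)$ depends only on $c(u,v)$. Moreover, $f_u$ has mean zero on each cell, and $\|f_u\|^2=\mu(u)K(u,u)\le\mu(u)$. With $v,v'$ drawn as above, Jensen's and the Cauchy–Schwarz inequalities give
$$\mathbb E|f_u(v)|\le\mathbb E|f_u(v)-f_u(v')|\le\sqrt{2\eta_u\|f_u\|^2}\le\sqrt{2\eta_u\mu(u)}.$$
Square and sum over $u$. ∎

*Proof of Theorem 3.4.* Let $F$ be the matrix whose row $F_v$ is the indicator vector of the part containing $v$ in an optimal partition of $G$.

For (a), mark $H$ by Lemma 3.5 and mark $G$ correspondingly by (W1). Write $p=PF$ and $W=F-p$. Then $q(G)=a+b$, where
$$a=\langle p,Ap\rangle-|\mathbb E_\mu p|^2,\qquad b=\langle W,AW\rangle.$$
Set $s=\sum_v\mu(v)^2\le\Delta/2m$.

Copy $p$ to the corresponding cells of $H$, and label each vertex independently from the distribution $p_v$. The expected modularity is $a-\sum_v\mu(v)^2(1-|p_v|^2)$. Hence
$$a\le q(H)+s.\tag{4}$$

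Next apply Lemma 3.6 to $WW^\top$, obtaining a PSD matrix $K$ on $H$. Its average over edges is $b$. Its diagonal entries are the cell averages $1-|p_v|^2\le1$. Also $\operatorname{tr}(PK)=0$, so $KP=0$.

Take the vectors of Lemma 3.7 and extend each to a unit vector $z_v$ with a private coordinate. All inner products lie in $[0,1]$, their edge average is at least $b$, and $|\mathbb E_\mu z_v|^2\le2\eta+s$. On $[0,1]$, the series in (2) lies between $t/\kappa$ and $2t/3$. Gaussian rounding therefore gives
$$q(H)\ge b/\kappa-\tfrac23(2\eta+s).\tag{5}$$
Combining (4), (5) and Lemma 3.5 proves (a), since $\kappa<3$.

For (b), use no marks and transfer $FF^\top$ to $K$. This matrix is PSD with unit diagonal. Let $B=\mathrm{Adj}_H/2m-\mu\mu^\top$, so that $\operatorname{tr}(BK)=q(G)$ and the entries of $B$ sum to zero.

Adding the matrix in the definition of almost positivity changes $B$ by at most $6\nu$ in entrywise $\ell_1$ norm: $2\nu$ for the first term and $4\nu$ for the second. The resulting modularity matrix is PSD by Cauchy–Schwarz. Each entrywise power $K^{\circ r}$ is PSD with entries in $[-1,1]$, so $\operatorname{tr}(BK^{\circ r})\ge-6\nu$. Rounding vectors with Gram matrix $K$ yields
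$$q(H)\ge q(G)/\kappa-6\nu(2/3-1/\kappa),$$
which implies (b). ∎

## 4 Hard Instances

**Theorem 4.1.** *For every $\varepsilon>0$ there are $\gamma,\theta>0$ and arbitrarily large pairs of $n$-vertex graphs with*
$$G\equiv_{\lfloor\gamma n\rfloor}H,\qquad q(G)\ge\theta,\qquad q(G)\ge(\kappa-\varepsilon)\,q(H).$$
*Both graphs have $O_\varepsilon(n)$ edges and maximum degree $O_\varepsilon(\log n)$, and both are $\varepsilon\theta$-almost positive.*

Thus $\kappa$ is optimal in Theorem 3.4(b), even at any dimension $o(n)$. If $G$ is in-distribution and $H$ is OOD, every detector bounded by $\lfloor\gamma n\rfloor$-WL gives them the same score.

### 4.1 Setup

In $G$, an algebraic identity will make certain normalized sums point exactly at community labels. In $H$, the corresponding sums will behave like independent sums. Using many different lengths makes most of them nearly Gaussian. Below, $\max$ of a vector means its largest coordinate.

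**Lemma 4.2.** *For every prime $\ell$ and $\xi>0$, there are powers $1<d_1<\dots<d_J$ of $\ell^2$ with the following property. For every mean-zero, square-integrable random vector $Y\in\mathbb R^\ell$ with independent copies $Y_i$,*
$$\frac1J\sum_{j=1}^J\mathbb E\max\Bigl(d_j^{-1/2}\sum_{i=1}^{d_j}Y_i\Bigr)\le(\kappa^{-1/2}+\xi)\|Y\|_2.$$

*Proof.* Normalize $\|Y\|_2=1$. Fix a small $\tau>0$ and take $d_{j+1}\ge d_j/\tau^4$. For $d=d_j$, split $Y$ into small, middle and large parts according to $|Y|$, with thresholds $\tau\sqrt d$ and $\sqrt d/\tau$. Center each part.

The normalized sum of the large parts has expected norm at most $2\sqrt d\,\mathbb E[|Y|1_{|Y|>\sqrt d/\tau}]\le2\tau$.

The middle ranges are disjoint for different $j$, so the second moments of the middle parts sum to at most $1$. The expected norms of their normalized sums therefore average to at most $J^{-1/2}$.

The small part has covariance of trace at most $1$ and third absolute moment at most $2\tau\sqrt d$. Approximate $\max$ within $\xi/8$ by a function with bounded third derivatives. Replace the summands one at a time by Gaussians of the same covariance. By Taylor's theorem, the expected maximum changes by at most $\xi/4+O_{\ell,\xi}(\tau)$.

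The resulting Gaussian vector has coordinates $\langle a_i,Z\rangle$ with $\sum_i|a_i|^2\le1$. Let $B_i$ be the region where coordinate $i$ is the first maximum. Its expected maximum is
$$\sum_i\langle a_i,\mathbb E[Z1_{B_i}(Z)]\rangle\le\kappa^{-1/2}$$
by (3). Since $\max$ is 1-Lipschitz, taking $\tau$ small and $J$ large finishes the proof. ∎

**The Graphs.** Fix $\ell,\xi$ and these lengths $d_j=\ell^{2e_j}$. Let $D$ be a large multiple of $d_J^{3/2}$, and then let $N\to\infty$. Implied constants in this section may depend on $\ell,\xi$, but not on $D,N$, unless indicated.

Identify $[d_j]$ with $\mathbb F_\ell^{2e_j}$. Let $\mathcal R_j$ be the space of the $\ell d_j$ affine functions on this set, and let
$$\psi_j(u,v)=\sum_{i=1}^{e_j}u_iv_i.$$
For each $j$, create $DNd_j^{-3/2}$ *constraints* of type $j$. A constraint $C$ has variables $x_{C,1},\dots,x_{C,d_j}\in[N]$ and a shift $b_C\in\mathbb F_\ell^{d_j}$. All choices are independent and uniform.

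Each constraint $C$ of type $j$ contributes the vertices $(C,\alpha)$ with
$$\alpha\in\psi_j+\mathcal R_j\ \text{ in }G,\qquad\alpha\in\psi_j+b_C+\mathcal R_j\ \text{ in }H.$$
The *literals* of such a vertex are the pairs $(x_{C,i},\alpha_i)\in[N]\times\mathbb F_\ell$, counted with multiplicity. Two vertices are adjacent if they come from different constraints and share a literal.

A vertex is isolated exactly when its constraint shares no variable with another constraint. We keep these vertices in the calculations and delete them at the end. This affects neither modularity nor the strategy below.

### 4.2 WL Equivalence

**Lemma 4.3.** *With probability $1-o(1)$, we have $G\equiv_kH$ for some $k=\Omega_D(N)$.*

*Proof.* In a list of constraints, call a position a *repeat* if its variable appeared earlier. The probability that some $s$ constraints have at least $1.1s$ repeats is at most
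$$\binom{O(DN)}s2^{d_Js}(d_Js/N)^{1.1s}\le\bigl(C_D(s/N)^{0.1}\bigr)^s.$$
For a sufficiently small $r=\Omega_D(N)$, the sum over $1\le s\le2r$ is $o(1)$. Assume that no such set exists. In any set of $1\le s\le2r$ constraints, fewer than $2.2s$ positions then hold variables occurring more than once in that set.

A family of vectors $\lambda_C$, each orthogonal to the relevant $\mathcal R_j$, defines an equation for $\sigma:[N]\to\mathbb F_\ell$:
$$\sum_{C,i}\lambda_{C,i}\sigma(x_{C,i})=\sum_C\langle\lambda_C,b_C\rangle.$$
Affine functions take arbitrary values at any two points, so each nonzero $\lambda_C$ has at least three nonzero entries. Thus a family using $1\le s\le2r$ constraints has more than $0.8s$ variables on its left side.

For $X\subseteq[N]$ with $|X|\le0.8r$, let $\mathcal L(X)$ consist of the families using at most $r$ constraints whose left sides involve only $X$. The preceding bound shows that $\mathcal L(X)$ is a vector space and that only its zero element has zero left side. Its equations therefore have a nonempty solution set $\operatorname{Sol}(X)\subseteq\mathbb F_\ell^X$.

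If $X\subseteq X'$ and $|X'|\le0.8r$, the members of $\mathcal L(X')$ involving only $X$ are exactly $\mathcal L(X)$. By linear algebra, every element of $\operatorname{Sol}(X)$ extends to $\operatorname{Sol}(X')$. If $X$ contains the variables of $C$, every solution satisfies $\sigma|_C\in b_C+\mathcal R_j$.

With $k=\lfloor0.8r/d_J\rfloor$ pebbles, Duplicator maintains a solution on the variables of the pebbled constraints. After a pebble is lifted, she restricts this solution. For each $C$ she chooses an extension $\sigma_C$ to its variables, and plays the bijection
$$(C,\alpha)\longmapsto(C,\alpha+\sigma_C|_C).$$
She keeps the extension for the constraint Spoiler selects. All pebbled vertices are shifted by one assignment, so equality and adjacency are preserved. ∎

### 4.3 Modularity Gap

The average number of occurrences of a literal among the vertices is $\Lambda=D\sum_j\sqrt{d_j}$. For a partition with indicator vectors $F_v$, define
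$$h(z)=\Lambda^{-1}\sum_{v\ni z}F_v,\qquad\rho(z)=|h(z)|_1,$$
where the sum counts multiplicities. Expectations and norms of functions of $z$ refer to a uniform literal. Note that $\rho$ does not depend on the partition and has mean $1$.

**Lemma 4.4.** *With probability at least $3/4$, both graphs are $O(1/D)$-almost positive, $\|\rho-1\|^2=O(1/D)$, and every partition of either graph satisfies*
$$Q=\|h-\mathbb Eh\|^2+O(D^{-1/2}).$$

*Proof.* Each occurrence of a variable in a constraint of type $j$ contributes $d_j$ occurrences of each of its literals. Hence $\rho(z)$ has variance $O(1/D)$ over the construction.

Let $M$ be the vertex–literal incidence matrix, with multiplicities. The matrix $MM^\top$ is PSD, dominates the adjacency matrix entrywise, and has total weight $\ell N\Lambda^2\mathbb E\rho^2=\Omega(D^2N)$.

Its excess over the adjacency matrix has two sources. Pairs within one constraint contribute $O(DN)$. Pairs of constraints with at least two coinciding pairs of positions contribute $O(D^2)$ in expectation. By Markov's inequality, with probability at least $3/4$, the excess is an $O(1/D)$ fraction of the weight in both graphs and $\|\rho-1\|^2=O(1/D)$.

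Removing the excess changes modularity by $O(1/D)$. The modularity for the weights $MM^\top$ is exactly
$$\frac{\mathbb E|h|^2}{\mathbb E\rho^2}-\frac{|\mathbb E[\rho h]|^2}{(\mathbb E\rho^2)^2}.$$
Since $|h|\le\rho$, the claim follows by Cauchy–Schwarz. ∎

**Lemma 4.5.** *Put $\beta=J/\sum_j\sqrt{d_j}$. On the event of Lemma 4.4, apart from probability $o(1)$,*
$$q(G)\ge\beta^2(1-1/\ell)-O(D^{-1/2}),\qquad q(H)\le\frac{\beta^2(\kappa^{-1/2}+\xi)^2}{1-1/\ell}+O(D^{-1/3}).$$

*Proof.* For a function $g$ from literals to $\mathbb R^\ell$ and a vertex $v$ of type $j$, put $S_g(v)=d_j^{-1/2}\sum_{z\in v}g(z)$. For a partition into at most $\ell$ parts, counting incidences gives
$$\mathbb E\langle g,h\rangle=\frac\beta J\sum_j\mathbb E_{v\text{ of type }j}\langle F_v,S_g(v)\rangle,\tag{6}$$
where $v$ is uniform within its type.

*The graph $G$.* Each $\alpha\in\psi_j+\mathcal R_j$ is a translate of $\psi_j$ plus a constant $c(\alpha)$. Partition the vertices by $c(\alpha)$. The standard count for the quadratic form $\psi_j$ gives
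$$|\{i:\alpha_i=a\}|=\frac{d_j-\sqrt{d_j}}\ell+\sqrt{d_j}\,1_{a=c(\alpha)}.$$
Let $\mathbf e_a$ be the standard basis vectors, and take $g(x,a)=(\mathbf e_a-\mathbf 1/\ell)/\sqrt{1-1/\ell}$. Then $\mathbb Eg=0$, $\|g\|=1$, and $\langle F_v,S_g(v)\rangle=\sqrt{1-1/\ell}$ at every vertex. By (6), $\|h-\mathbb Eh\|\ge\beta\sqrt{1-1/\ell}$. Apply Lemma 4.4.

*The graph $H$.* Fix $g$ with values in $[-1,1]^\ell$. The average of $\max S_g(v)$ over type $j$ is an average of $\Omega(DN)$ independent bounded terms, one per constraint. Because the shifts are uniform, its expectation is the one obtained from $d_j$ independent uniform literals. By Hoeffding's inequality, a deviation above $D^{-1/3}$ has probability $\exp(-\Omega(D^{1/3}N))$.

Take a union bound over a net of mesh $1/D$ and size at most $(3D)^{\ell^2N}$. For large $D$, Lemma 4.2 then shows that, with probability $1-o(1)$, all such mean-zero $g$ satisfy
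$$\frac1J\sum_j\mathbb E_{v\text{ of type }j}\max S_g(v)\le(\kappa^{-1/2}+\xi)\|g\|+O(D^{-1/3}).\tag{7}$$

Given a partition into at most $\ell$ parts, put $\tilde h=h/\max(\rho,1)$ and $g=\tilde h-\mathbb E\tilde h$. Then $g$ is admissible in (7), and $\|h-\tilde h\|\le\|\rho-1\|=O(D^{-1/2})$. Equations (6) and (7) give
$$\|g\|^2\le\beta(\kappa^{-1/2}+\xi)\|g\|+O(D^{-1/3}).$$
By Lemma 4.4, the modularity is at most $\beta^2(\kappa^{-1/2}+\xi)^2+O(D^{-1/3})$.

Finally, randomly merging the parts of an arbitrary partition into $\ell$ groups multiplies its modularity by $1-1/\ell$ in expectation. This proves the bound on $q(H)$. ∎

*Proof of Theorem 4.1.* Choose $\ell$ large and $\xi$ small, put $\theta=\beta^2/2$, and then choose $D$ large. For large $N$, the conclusions of Lemmas 4.3–4.5 hold together with probability at least $1/2$. They give the modularity bounds and almost positivity.

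At most $N$ constraints are isolated, so $n=\Theta_D(N)$ after deletion, and the WL dimension in Lemma 4.3 is linear in $n$. The proof of Lemma 4.4 gives $m=O_D(N)$. A Chernoff bound shows that, with probability $1-o(1)$, every variable occurs $O_D(\log N)$ times. This bounds the degrees. ∎

## 5 Related Work

**Expressivity and Graph Isomorphism.** The closest upper bound we know is due to Dahan, Grohe, Neuen and Novotný [13]: dimension $O(\varepsilon^{-1}\log n)$ separates graphs at edit distance at least $\varepsilon n^2$. For fixed $\varepsilon$, this says nothing about sparse graphs. Our guarantees are normalized by the number of edges. Hitting distinguishing sets with random marks is Babai's idea [14]. Lemma 3.5 follows the entropy argument used in correlation rounding [15].

**Approximating Modularity.** Semidefinite rounding achieves additive error $0.42084$ [16], recently improved to $0.3790$ [17]. These guarantees say nothing about smaller modularities, whereas Theorem 3.4(a) is informative down to its additive term. Part (b) combines the rounding of [10] with standard coherent-algebra averaging. The new content there is its optimality at linear WL dimension. The $1-1/\ell$ bound for merging communities is due to Dinh and Thai [18].

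**WL Lower Bounds.** Section 4 builds on the construction of Cai, Fürer and Immerman [7] and its use for inapproximability by Atserias and Dawar [6]. Lemma 4.3 adapts the standard argument from expansion and pairwise independence [19, 20]. Our addition is the use of quadratic forms at many scales, which converts the propeller constant into a modularity gap.

## 6 Conclusion

Logarithmic-dimensional WL determines a graph up to localized eigenvectors. It consequently determines small-set expansion up to the losses in Theorem 3.3, and maximum modularity up to a constant factor and the additive term in Theorem 3.4. A constant-factor difference in modularity can nevertheless remain invisible at linear dimension.

The optimal factor is $8\pi/9$ for almost positive graphs. For general graphs with $\Delta=o(m)$, we have only placed it between $8\pi/9$ and $1+8\pi/9$. We also leave open whether the factor $\log n$ can be removed from Theorems 3.3 and 3.4(a).
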